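# The time needed to cooperate without common labels in games with many players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vu, Powers and Shoham ask that copies of a learning algorithm in a known $n$-player repeated game reach nearly Pareto-optimal, individually rational average payoffs, while each copy stays safe against arbitrary opponents. We determine, up to absolute constant factors, how many rounds are needed for optimality in self-play together with their safety guarantee. Suppose payoffs lie in $[0,1]$, actions are observed, and each agent has between 2 and $m$ actions. For tolerance $\epsilon\le 1/200$ and failure probability $\delta\le 1/16$, put $D=\epsilon^{-2}\ln(2+n\epsilon^2)$. If the copies have no common labels for agents and actions, the worst-case time is

$$\Theta\Big(D+\frac{\ln(m/\delta)}{\epsilon^2}+\frac{\min\{n,m,D\}}{\epsilon}\Big).$$

If they have common labels, the last term disappears. For $n=m\ge\epsilon^{-3}$ and fixed $\delta$, the lack of labels thus raises the time from $\Theta(\epsilon^{-2}\ln n)$ to $\Theta(\epsilon^{-3}\ln n)$, although no payoff has to be learned.

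## 1. INTRODUCTION

Vu, Powers and Shoham [15] proposed two criteria for learning with more than two players. Targeted Group Optimality asks the copies of an algorithm to be jointly efficient, and individually rational, when all other agents belong to a target class. Safety asks each copy to earn its guaranteed value against anybody. For stationary targets, their Theorem 1 gives a time polynomial in $n$, $m$, $1/\epsilon$ and $1/\delta$. The polynomial is not specified, and no lower bound is given.

The most elaborate part of their algorithm is the Coordinate module. It lets the copies settle on one of many equally good cycles of joint actions, without communicating outside the game. We ask how much such a module must cost.

The optimal cost has a simple explanation. Treating all $n$ agents fairly to within $\epsilon$ can require about $\min\{n,D\}$ different joint actions. Without common labels, agreeing on each of them can waste a constant fraction of a round, provided there are enough actions. Each wasted round then takes about $1/\epsilon$ rounds to repay. We construct games in which these costs multiply. Conversely, we show that in every game one round per joint action suffices, with an additive logarithmic overhead.

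Section 2 reviews earlier work, and Section 3 states the criteria and the main theorem. Section 4 proves the lower bounds, and Section 5 gives a matching algorithm. Section 6 extends that algorithm to small groups of stationary opponents, under a weak notion of efficiency.

Throughout, $G=(n,A,R_{1\ldots n})$ is a stage game with $n\ge2$, $2\le|A_i|\le m$ and $R_i:A\to[0,1]$. The agents know $G$ and observe all past actions. We write $x$ for the vector of realized average payoffs over the first $t$ rounds. A payoff vector is *feasible* if it lies in the convex hull of $\{R(a):a\in A\}$. All implicit constants are absolute unless we say otherwise.

## 2. RELATED WORK

The criteria of [15] generalize the two-player criteria of Powers and Shoham [11]. In the Coordinate module of [15], agents revise their cycles one at a time. Lemma 3 there sets the revision probability to about $\delta/(n^2T)$, where $T$ is at least the cycle length. The module therefore runs for at least on the order of $n^2T/\delta$ rounds.

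Repeated play without common labels goes back to Crawford and Haller [5], whose model we use. Kuusisto and Rönnholm [8] show that two players can coordinate in any win-lose game in fewer than three expected rounds. Brafman and Tennenholtz [3] obtain common labels by having every agent display all its actions, which takes $m$ rounds, and by ordering the agents at random. Patil et al. [10] also order agents by random bits. These works concern common interests, where one optimal joint action in a stage game is enough. Our lower bound comes from conflicting interests, which force the agents to use many.

Tossou et al. [14] obtain a $T^{2/3}$ regret rate, the analogue of $\epsilon^{-3}$, for egalitarian play by two agents. Their cost is that of estimating unknown payoffs. Here the payoffs are known.

Several of our tools are standard. Sparse approximation of mixtures is studied by Althöfer [1], and Klein and Young [7] prove support lower bounds of order $\epsilon^{-2}\ln n$. Lemma 1 is a bound of that kind, proved by the net argument of [6]. Lemma 4 combines Spencer's theorem [13] with repeated halving, as in [9, 12]. Guessing in parallel and verifying in order, as we do in Lemma 5, is also used in parallel sampling [2]. To our knowledge, the game of Section 4, the amortized agreement bound of Lemma 5, and the resulting characterization are new.

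## 3. CRITERIA AND MAIN RESULT

An algorithm receives $\epsilon$ and $\delta$, and maps a game, an agent and a history to a distribution over that agent's actions. An agent running it is a *copy*. A *stationary* agent uses one fixed distribution in every round. Given the history, each copy and each stationary agent draws independently of everybody else. Other agents are unconstrained and may correlate among themselves.

A *relabelling* permutes the agents and renames each agent's actions. An algorithm is **label-free** if relabelling the game, the agent and the history relabels its output in the same way. This is how any program behaves when each agent runs it on a private, uniformly relabelled description of the game. Private memory adds nothing, by Kuhn's theorem.

The authors of [15] do not formalize this restriction. It is a natural reading of their setting, since copies with common labels could select the same cycle by breaking ties in the same way. We treat both cases.

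Let $S$ be the set of stationary agents and $\pi_S$ their joint distribution. As in [15], the guaranteed value of agent $i\notin S$ is

$$V_g(i)=\max_{p\in\Delta(A_i)}\ \min_{a}\ R_i(p,\pi_S,a),$$

where $a$ ranges over the joint actions of all remaining agents. For $S=\emptyset$ this is the security value $V_i$.

We call $x$ *strongly efficient* if it is within $\epsilon$, in every coordinate, of a Pareto-optimal feasible vector. We call it *weakly efficient* if no feasible vector exceeds it by more than $\epsilon$ in every coordinate. The first notion is that of [15], and it implies the second.

An algorithm meets a criterion *in time* $\tau$ if, in every game with parameters $n,m$ and for each $t\ge\tau$, the stated event has probability at least $1-\delta$.

**Self-Play Optimality:** *When all agents are copies, $x$ is efficient and $x_i\ge V_i-\epsilon$ for all $i$.*

**Safety:** *For a given copy $i$ and any strategies of the other agents, $x_i\ge V_g(i)-\epsilon$.*

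Targeted Group Optimality includes Self-Play Optimality, whatever the target class. Safety includes best-responding when all opponents are stationary. Define

$$D=\frac{\ln(2+n\epsilon^2)}{\epsilon^2},\qquad \tau_0=D+\frac{\ln(m/\delta)}{\epsilon^2},\qquad K=\min\{n,m,D\}.$$

From now on we assume $0<\epsilon\le1/200$ and $0<\delta\le1/16$.

**THEOREM 1.** *The least time in which a label-free algorithm can meet Self-Play Optimality and Safety is $\Theta(\tau_0+K/\epsilon)$. For algorithms that may use common labels it is $\Theta(\tau_0)$. Both statements hold for weak and for strong efficiency.*

In particular, labels change the worst-case time by at most a constant factor when $n\le1/\epsilon$. The separation requires many players.

Theorem 1 follows from Theorems 2 and 3. We prove the lower bounds for weak efficiency and the upper bounds for strong efficiency.

## 4. LOWER BOUNDS

**THEOREM 2.** *There is an absolute constant $K_0$ such that the following hold.*

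*(a) If $K\ge K_0$, every label-free algorithm that meets weak Self-Play Optimality needs time $\Omega(K/\epsilon)$.*

*(b) Every algorithm that meets weak Self-Play Optimality and Safety needs time $\Omega(\tau_0)$.*

When $K<K_0$ we have $K/\epsilon=O(\tau_0)$, so these statements give both lower bounds of Theorem 1. The proof of (a) uses only relabellings that fix every agent. It therefore applies even if the agents have common names and run different programs, as long as their actions are unlabelled.

### 4.1 The Project Game

The game is built from a matrix in which every imbalance among the columns hurts some row.

**LEMMA 1.** *There is an absolute integer $\kappa$ such that, for all positive integers $h,b$ and $N\le bh$, some $\pm1$ matrix $M$ with $\kappa h2^b$ rows and $N$ columns satisfies*

$$\min_j\,(Mv)_j\le-\frac{\|v\|_1}{3\sqrt h}\qquad\text{for all }v\in\mathbb R^N.$$

PROOF. Let $Z$ be a random $\kappa h\times h$ sign matrix, and put $f(v)=\|Zv\|_1/(\kappa h)$. For a unit vector $v$, $f(v)$ is an average of independent copies of $Y=|\langle z,v\rangle|$, where $z$ is a random sign vector.

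We have $EY^2=1$ and $EY^4\le3$, so $1/\sqrt3\le EY\le1$ by Hölder's inequality. Also $P(Y>r)\le2e^{-r^2/2}$. By concentration for subgaussian averages, $f(v)\in[1/2,9/8]$ except with probability $2e^{-c\kappa h}$, for an absolute $c>0$.

The unit sphere has a $1/8$-net of at most $17^h$ points. For large $\kappa$, some $Z$ therefore satisfies these bounds on the whole net. Since $f$ is a seminorm, its maximum on the sphere is at most $(9/8)/(7/8)=9/7$. Its minimum is then at least $1/2-9/56>1/3$.

Let the rows of $M$ be all vectors $(\theta_1z,\ldots,\theta_bz)$, with $z$ a row of $Z$ and $\theta\in\{\pm1\}^b$. Split $v\in\mathbb R^{bh}$ into blocks $v^1,\ldots,v^b$. For each $z$, the worst $\theta$ gives $-\sum_r|\langle z,v^r\rangle|$. The average of this over $z$ is at most $-\frac13\sum_r\|v^r\|_2\le-\|v\|_1/(3\sqrt h)$. For $N<bh$, delete columns. $\square$

Assume $n\ge2\kappa+2$, and set

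$$h=\min\Big\{\big\lfloor(200\epsilon)^{-2}\big\rfloor,\Big\lfloor\frac n{2\kappa+2}\Big\rfloor\Big\},\qquad b=\Big\lfloor\log_2\frac n{(\kappa+1)h}\Big\rfloor\ge1,\qquad N_0=bh.$$

If the second term determines $h$, then $N_0=\Omega(n)$. Otherwise $h=\Theta(\epsilon^{-2})$ and $b=\Omega(\ln(2+n\epsilon^2))$. In both cases

$$N_0=\Omega(\min\{n,D\}).\tag{1}$$

Since $2b\le2^b$, we also have $2N_0+\kappa h2^b\le n$.

Fix $N\le N_0$ and take $M$ from Lemma 1. Repeat rows until there are $n-2N$ of them. Let $\bar M$ be $M$ with each row's mean subtracted from that row. The game has $N$ *projects* and two kinds of agents:

- There are $2N$ **workers**, arranged in $N$ pairs. A worker either plays *out*, or names a project $k$ together with a bit. It thus has $2N+1$ actions.
- There is one **judge** for each row of $M$. A judge plays *in* or *out*.

A round *completes* project $k$ if all judges are in, all workers name $k$, and the two workers of each pair choose the same bit. Each worker then receives $\frac12+4\epsilon$, and judge $j$ receives $\frac12+4\epsilon+\bar M_{jk}/8$.

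Every other round *fails*. In a failed round, agents who played out receive $\frac12$ and the others receive 0. All payoffs lie in $[0,1]$, and every security value is at least $\frac12$.

### 4.2 Proof of Theorem 2

We first show that many projects must be completed, and then that each completion must be paid for in failed rounds.

**LEMMA 2.** *Suppose that after $t$ rounds $x$ is weakly efficient and $x_i\ge V_i-\epsilon$ for all $i$. Then (i) more than $N/2$ different projects have been completed, and (ii) each worker has named a project in at most $10\epsilon t$ failed rounds.*

PROOF. Let $\mu_k$ be the fraction of rounds that complete $k$, and let $\sigma=\sum_k\mu_k$. The uniform mixture of completed projects pays every agent $\frac12+4\epsilon$, while a failed round pays at most $\frac12$. Substituting that mixture for the failed rounds raises every coordinate of $x$ by at least $4\epsilon(1-\sigma)$. Weak efficiency therefore gives $\sigma\ge3/4$.

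Put $v=\mu-(\sigma/N)\mathbf 1$, so that $\bar M\mu=Mv$. Suppose at most $N/2$ projects were completed. The negative entries of $v$ then have total size at least $\sigma/2$. Since the entries of $v$ sum to zero, $\|v\|_1\ge\sigma\ge3/4$. By Lemma 1, some judge $j$ has $(Mv)_j\le-1/(4\sqrt h)\le-50\epsilon$. Then

$$x_j\le\tfrac12+4\epsilon-\tfrac{50}8\epsilon<\tfrac12-\epsilon,$$

a contradiction. This proves (i).

Now let $\phi t$ be the number of failed rounds in which a given worker names a project. Its average payoff is $\frac12+4\epsilon\sigma-\phi/2$. This is at least $\frac12-\epsilon$, so $\phi\le10\epsilon$. $\square$

**LEMMA 3.** *In self-play of a label-free algorithm, the following holds with probability at least $1-N2^{-N/2}$. Every project that is ever completed is named by at least $N/2$ workers in rounds before its first completion.*

PROOF. Call a pair *fresh for $k$* if neither member has yet named $k$. For such a pair, exchange the actions $(k,0)$ and $(k,1)$ of both members. This relabelling preserves the game and the history. Each member therefore gives the two actions equal probability.

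Condition on a history and on the event that all workers name $k$ in the next round. This event is a product of events about single workers, so their bits remain independent. The bits in fresh pairs are uniform. If more than $N/2$ pairs are fresh, the project is completed with conditional probability at most $2^{-N/2}$.

Apply this to the first round in which all workers name $k$, and take a union bound over $k$. Outside an event of probability $N2^{-N/2}$, the first completion of any project $k$ occurs in one of two ways. It may occur in that round, with at most $N/2$ fresh pairs. Or it may occur later, when all workers have already named $k$. $\square$

**Part (a).** Take $N=\min\{N_0,\lfloor(m-1)/2\rfloor\}$. If $K_0$ is large enough, then $n\ge2\kappa+2$, $N\ge16$, and $N=\Omega(K)$ by (1).

Let $t\ge\tau$. Since $\delta+N2^{-N/2}\le1/8$, some play satisfies the conclusions of both lemmas. In this play, count the occasions on which a worker names a project in a failed round.

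Any round in which $k$ is named before its first completion is a failed round. Lemmas 2(i) and 3 therefore give at least $N^2/4$ occasions. Lemma 2(ii) allows at most $2N\cdot10\epsilon t$. Hence

$$t\ge\frac N{80\epsilon}=\Omega(K/\epsilon).$$

**Part (b), the term $\ln(m/\delta)/\epsilon^2$.** This is a standard testing argument. Let $q$ be the largest power of two not exceeding $m$. Let $H$ be a Hadamard matrix of order $q/2$, and put

$$\Gamma=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.$$

Each row of $\Gamma$ sums to zero, and different rows have nonpositive inner product. Agent 1 runs the algorithm and picks a row $a$. Agent 2 picks a column $c$, and agent 1 receives $(1+\Gamma_{ac})/2$. Any further agents play fixed, irrelevant actions.

Put $\gamma=4\epsilon$. Under $P_0$, agent 2 is stationary and uniform. Under $P_a$, it is stationary and plays $c$ with probability $(1+\gamma\Gamma_{ac})/q$, so that $V_g(1)\ge\frac12+2\epsilon$.

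Let $t\ge\tau$ and $F=\{x_1>1/2\}$. Safety gives $P_a(F)\ge1-\delta$ for every row $a$. Under $P_0$ the payoffs of agent 1 are independent fair bits, so $P_0(F)\le1/2$.

The likelihood ratio of $P_a$ to $P_0$ is $\Lambda_a=\prod_{s\le t}(1+\gamma\Gamma_{ac_s})$. We have $E_0\Lambda_a^2\le e^{\gamma^2t}$, and $E_0\Lambda_a\Lambda_{a'}\le1$ for $a\ne a'$. The average $\bar\Lambda$ of the $\Lambda_a$ thus has variance at most $(e^{\gamma^2t}-1)/q$. Two applications of Cauchy–Schwarz give

$$\tfrac14\le\mathrm{Cov}_0(\mathbf 1_F,\bar\Lambda)\le\tfrac12\sqrt{(e^{\gamma^2t}-1)/q},$$

$$\tfrac14\le P_0(F^c)^2\le P_a(F^c)\,E_0\Lambda_a^{-1}\le\delta(1-\gamma^2)^{-t}.$$

The first yields $t=\Omega(\epsilon^{-2}\ln m)$. The second yields $t=\Omega(\epsilon^{-2}\ln(1/\delta))$.

**Part (b), the term $D$.** If $n<2\kappa+2$, then $D=O(\epsilon^{-2})$ and the preceding bound suffices. Otherwise take $N=N_0$ and modify the project game so that everyone has two actions.

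There are now $N$ workers, each saying yes or no, and $n-N$ judges. Project $k$ is completed if all judges are in and worker $k$ alone says yes. Workers receive $\frac12+4\epsilon$ on a completion and 0 otherwise. Judges are paid as before.

The proof of Lemma 2(i) is unchanged, so $\tau>N_0/2=\Omega(\min\{n,D\})$. Since $\ln(2+y)\le1+y$, we have $D\le\min\{n,D\}+\epsilon^{-2}$. Together with the preceding bound, this gives $\tau=\Omega(\tau_0)$. $\square$

## 5. AGREESTRATEGY: A MATCHING ALGORITHM

### 5.1 Algorithm Description

Put $\delta'=\delta/10$. AgreeStrategy has five modules. The first four run in order, and the fifth is never left once entered.

- **Signal.** Play a uniformly random action and call it *home*. From then on, send the bit 0 by playing home, and the bit 1 by playing a uniformly random other action. Send the string 01 a total of $\lceil\log_2(n/\delta')\rceil$ times. If any agent fails to do so, go to Secure.
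- **Name.** Send $\lceil\log_2(n^2/\delta')\rceil$ random bits, and order the agents by their strings. If two strings coincide, go to Secure.
- **Agree.** Compute the target $y$ defined below and its schedule $u_1,u_2,\ldots$ from Lemma 4. Run the procedure of Lemma 5, for the number of rounds stated there, on the sets $\{a:R(a)=u\}$, one for each distinct scheduled vector $u$. If it does not finish, go to Secure.
- **Cycle.** In the $r$th round of this module, play one's part of the joint action agreed for $u_r$. If any agent departs from that joint action, go to Secure.
- **Secure.** Run exponential weights on one's own payoffs, with rate $\epsilon$ and uniform initial weights.

Once the agents are ordered, all copies describe the set $U=\{R(a):a\in A\}$ and the security vector $V$ identically. Let $\beta$ be the largest number such that some feasible vector is at least $V+\beta\mathbf 1$. Independent play of security strategies shows that $\beta\ge0$. The target $y$ is the lexicographically largest feasible vector with $y\ge V+\beta\mathbf 1$. It is Pareto-optimal.

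The schedule is chosen by a fixed rule from $U$, $y$ and $\epsilon$. All steps, including the procedure of Lemma 5, use only payoffs, observed actions and uniform draws. The algorithm is therefore label-free.

### 5.2 Analysis

**THEOREM 3.** *AgreeStrategy meets strong Self-Play Optimality and Safety in time $O(\tau_0+K/\epsilon)$. With common labels, a simplified version does so in time $O(\tau_0)$.*

The proof uses two lemmas. The first limits the number of joint actions on which the copies must agree.

**LEMMA 4.** *Let $U\subset[0,1]^n$ be finite, and let $y$ lie in its convex hull. There is a periodic sequence $u_1,u_2,\ldots$ in $U$ with $O(\min\{n,D\})$ distinct terms such that, for all $s$,*

$$\Big\|\sum_{r\le s}(u_r-y)\Big\|_\infty\le\frac{\epsilon s}{10}+O(\epsilon D).$$

PROOF. Spencer's theorem [13] gives an absolute $C$ such that any $b$ vectors in $[-1,1]^n$ have a signed sum of maximum norm at most

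$$g(b)=C\sqrt{b\ln(2+n/b)}.$$

The function $g$ is increasing. Given a multiset of even size $b$ in $[0,1]^n$, pair its elements and sign the differences. This splits it into equal halves whose means are within $g(b)/b$ of the original mean.

Let $B$ be the least power of two that is at least $C_1D$, for a large constant $C_1$. Then $B\ge\epsilon^{-2}$, so $g(B)/B\le C\epsilon/\sqrt{C_1}$.

By Carathéodory's theorem, $y$ is a mixture of at most $n+1$ points of $U$. Take a multiset of these points whose mean is within $\epsilon/20$ of $y$ and whose size is a power of two exceeding $B$. Halve it repeatedly until $B$ elements remain. The mean moves by at most

$$\sum_{j\ge1}\frac{g(2^jB)}{2^jB}\le\frac{g(B)}B\sum_{j\ge1}2^{-j/2}\le\frac\epsilon{20},$$

provided $C_1$ is large enough.

Order the remaining elements by splitting them into halves as above, ordering each half recursively, and concatenating. For a multiset of size $b$, let $e(b)$ be the worst distance between a prefix sum and the corresponding multiple of the mean. Then $e(1)=0$ and $e(b)\le e(b/2)+g(b)$. Since $g(B/2^j)\le g(B)\sqrt{(1+j)2^{-j}}$, we get $e(B)=O(g(B))=O(\epsilon D)$.

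Repeat this ordering forever. It has at most $\min\{n+1,B\}$ distinct terms. $\square$

The second lemma shows that agreement costs one round per joint action, with a logarithmic overhead that is paid only once.

**LEMMA 5.** *Suppose the agents share an ordering of themselves, and each knows nonempty sets $W_1,\ldots,W_L\subseteq A$ in its own labels. There is a procedure, using no common action labels, that selects a commonly known element of every $W_\ell$. If all agents follow it, then with probability at least $1-\delta'$ it finishes within*

$$\min\{m,\ L+\lceil\log_2(nm/\delta')\rceil\}\ \text{rounds.}$$

PROOF. The agents maintain partial joint actions $w^1,\ldots,w^L$, initially blank. An action of agent $i$ *fits* $w^\ell$ if entry $i$ is blank and writing the action there leaves $w^\ell$ extendable to a member of $W_\ell$. An action is *useful* if it fits at least one $w^\ell$.

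In each round, every agent plays a uniformly random useful action, or a uniformly random action if none is useful. Everyone then processes the observed actions in the order $i=1,\ldots,n$. The action of agent $i$ is written into every $w^\ell$ that it fits at that moment.

Each $w^\ell$ stays extendable. Hence an agent has a useful action exactly when it has a blank entry. Its set of useful actions only shrinks, and an action is no longer useful after it has been played and processed. The procedure therefore always ends within $m$ rounds.

For the other bound, fix an agent $i$ that is unfinished at the start of round $s$. Let $X_s$ be its useful set at that time. Let $X'_s\subseteq X_s$ be its useful set when its turn comes in the processing. The set $X'_s$ is nonempty, and it is determined by the history and the current actions of agents $1,\ldots,i-1$.

Condition on these, and put $p=|X'_s|/|X_s|$. The action of $i$ is still uniform on $X_s$. With probability $p$ it fills at least one entry. Otherwise we say that $i$ *misses*.

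Let $f_s$ count its misses through round $s$, and put $\Phi_s=2^{f_s}|X'_s|$, with $\Phi_0=m$. Freeze both quantities once $i$ has finished. Under the conditioning above, the expectation of $\Phi_s$ is

$$2^{f_{s-1}}|X_s|\,p(2-p)\le2^{f_{s-1}}|X_s|\le\Phi_{s-1}.$$

Thus $E\,2^{f_s}\le E\Phi_s\le m$ for all $s$.

An agent that is unfinished after $L+r$ rounds has missed more than $r$ times. By Markov's inequality this has probability at most $m2^{-r}$. A union bound over the agents completes the proof. $\square$

PROOF OF THEOREM 3. By the two lemmas, the first three modules last at most $T=O(K+\ln(nm/\delta))$ rounds. We have

$$\ln n\le\ln(2+n\epsilon^2)+2/\epsilon,\tag{2}$$

so $T/\epsilon=O(\tau_0+K/\epsilon)$.

*Self-play.* With probability at least $1-2\delta'$, the names are distinct and Agree finishes. The copies then stay in Cycle forever, and

$$\|x-y\|_\infty\le\frac\epsilon{10}+\frac{T+O(\epsilon D)}t.$$

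This is at most $\epsilon$ once $t$ exceeds a constant multiple of $T/\epsilon+D$. Since $y$ is Pareto-optimal and $y\ge V$, Self-Play Optimality follows.

*Safety.* Fix a copy $i$ and a time $t$. By the *shortfall* in a round we mean $V_g(i)$ minus the payoff of $i$.

A stationary agent that plays its home action with probability $p$ sends 01 with probability $p(1-p)\le1/4$. So with probability at least $1-\delta'$, every stationary agent fails Signal. If there is such an agent, $i$ then enters Secure within $T$ rounds.

If there is none, then $V_g(i)=V_i\le y_i$. Whatever the opponents do, a completed $w^\ell$ belongs to $W_\ell$. Every Cycle round except possibly the last therefore pays the scheduled amount. In both cases, the total shortfall before Secure is at most

$$T+1+\epsilon t/10+O(\epsilon D).\tag{3}$$

Let $p_r$ be the mixed actions that $i$ uses during $s$ rounds of Secure. The regret bound for exponential weights [4, Theorem 2.2] states that, for every fixed mixed action $p$,

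$$\sum_rR_i(p_r,a_{-i,r})\ge\sum_rR_i(p,a_{-i,r})-\frac{\ln m}\epsilon-\frac{\epsilon s}8.$$

Choose $p$ to attain $V_g(i)$. Given the past, each $R_i(p,a_{-i,r})$ has mean at least $V_g(i)$. The difference between the realized payoff and $R_i(p_r,a_{-i,r})$ has conditional mean zero. Apply Azuma's inequality to both sums. With probability at least $1-2\delta'$, the total shortfall in Secure is at most

$$\frac{\ln m}\epsilon+\frac{\epsilon t}8+2\sqrt{2t\ln(1/\delta')}.\tag{4}$$

The sum of (3) and (4) is at most $\epsilon t$ once $t$ exceeds a constant multiple of $T/\epsilon+\tau_0$.

*Common labels.* Omit Name, and replace the procedure of Lemma 5 by choosing the first element of each $W_\ell$. Then $T=O(\ln(n/\delta))$, and (2) gives $T/\epsilon=O(\tau_0)$. $\square$

## 6. COOPERATING IN THE PRESENCE OF STATIONARY OPPONENTS

AgreeStrategy stops cooperating when it sees a stationary agent. We now extend it to mixed populations, for weak efficiency. Here the feasible set is the convex hull of the copies' expected payoff vectors against $\pi_S$.

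**Group Optimality($d$):** *When each agent is a copy or stationary, and the stationary agents have at most $d$ joint actions, the copies' payoffs are weakly efficient and each copy $i$ has $x_i\ge V_g(i)-\epsilon$.*

Put $\eta=\epsilon/10$ and make three changes to the algorithm.

- Let $Q$ be the set of agents that fail Signal. If they have more than $d$ joint actions, go to Secure. Otherwise play uniformly for $T'=\lceil2(d+\ln(1/\delta'))/\eta^2\rceil$ rounds, and record the empirical distribution $\rho$ of their joint action.
- Run Name, Agree and Cycle in the game $G'$ among the agents outside $Q$, with payoffs $R(\cdot,\rho)$.
- Also go to Secure if, after $s$ rounds of Cycle, one's realized total is below one's scheduled total by more than $2\eta s+\eta^{-1}\ln(n/\delta')$.

**THEOREM 4.** *This label-free algorithm meets Group Optimality($d$) and Safety in time*

$$O\Big(\tau_0+\frac K\epsilon+\frac{d+\ln(1/\delta)}{\epsilon^3}\Big).$$

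*For fixed $d$ and $\delta$, and $n,m\ge\epsilon^{-2}$, the optimal label-free time for these criteria is therefore $\Theta(\tau_0+K/\epsilon)$, with constants depending on $d$ and $\delta$.*

PROOF. With probability at least $1-\delta'$ we have $S\subseteq Q$. If $Q$ has more than $d$ joint actions, Safety follows as before and Group Optimality($d$) does not apply. Assume it has at most $d$.

Let $\rho'$ be the product of $\pi_S$ and the empirical distribution of the joint action of $Q\setminus S$. For each set $F$ of joint actions of $Q$, the quantity $T'(\rho(F)-\rho'(F))$ is a sum of martingale differences bounded by 1. There are at most $2^d$ such sets. By Azuma's inequality, $\rho$ and $\rho'$ are within $\eta$ in total variation with probability at least $1-\delta'$. We argue on this event.

*Safety.* A mixed action attaining $V_g(i)$ guarantees at least $V_g(i)$ against $\rho'$. Hence the security value of $i$ in $G'$, and so also $y_i$, is at least $V_g(i)-\eta$. Because of the new test, the bound (3) increases by at most $T'+3\eta t+\eta^{-1}\ln(n/\delta')$. The bound (4) is unchanged. The terms linear in $t$ total less than $0.6\epsilon t$. By (2), the other terms total at most $0.4\epsilon t$ after the stated time.

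*Optimality.* Now $Q=S$ and $\rho'=\pi_S$. In a Cycle round, a copy's expected payoff is at least its scheduled payoff minus $\eta$.

Let $\Delta_s$ be its total expected payoff minus its total realized payoff over $s$ rounds of Cycle. By Hoeffding's lemma, $\exp(\eta\Delta_s-\eta^2s/8)$ is a supermartingale. The maximal inequality and a union bound show that, with probability at least $1-\delta'$, the new test never fires for any copy.

Define $\beta$ as in Section 5.1 for the game $R(\cdot,\pi_S)$, whose security values are the $V_g(i)$. Passing to $G'$ changes payoffs and security values by at most $\eta$, and changes $\beta$ by at most $2\eta$. Thus $y_i\ge V_g(i)+\beta-3\eta$. When Name and Agree succeed, every copy therefore has

$$x_i\ge V_g(i)+\beta-6\eta-\frac{O\big(T+T'+\epsilon D+\eta^{-1}\ln(n/\delta')\big)}t\ge V_g(i)+\beta-\epsilon$$

after the stated time. Since $\beta\ge0$, this gives the required individual payoffs. A feasible vector exceeding $x$ by more than $\epsilon$ in every coordinate would contradict the maximality of $\beta$. The failure probabilities total at most $5\delta'$.

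Finally, $n,m\ge\epsilon^{-2}$ implies $K=\Omega(\epsilon^{-2})$, so the last term of the bound is $O(K/\epsilon)$ for fixed $d$ and $\delta$. The matching lower bound is Theorem 2, since self-play is a special case. $\square$

## 7. CONCLUSIONS AND FUTURE WORK

We have determined the time needed for Self-Play Optimality and Safety in all four parameters, with and without common labels. Theorem 2(a) uses only self-play. It therefore limits every label-free algorithm for Targeted Group Optimality, for stationary and bounded-memory target classes alike. No replacement for the Coordinate module can bring the time below order $\epsilon^{-3}\ln n$ when $n=m\ge\epsilon^{-3}$ and $\epsilon$ is small.

For mixed populations our bounds match only under the restrictions of Theorem 4. We have not treated strong efficiency in mixed populations, upper bounds for bounded-memory targets, or computation time. The hard games also rely on exact symmetries. It would be useful to have a bound for each individual game in terms of its symmetry group.
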